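# A one-inequality convergence proof for relaxed inertial Mann and normal S-iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Sahu's convergence theorems for the relaxed inertial Mann and normal S-iterative methods in Hilbert spaces. The iterations use a $\kappa$-strongly quasi-nonexpansive algorithmic operator for a seed operator $S$, where $S$ has a fixed point and $I-S$ is demiclosed at zero. The relaxation parameters lie in a compact subinterval of $(0,1+\kappa)$, and the inertial parameters stay below an explicit threshold. For a suitable extrapolation $z_n$ of the iterate $x_n$, we show that $\|z_n-v\|^2+\|z_n-x_n\|^2$ decreases for each fixed point $v$ of $S$. This one inequality yields weak convergence and the rate $o(1/\sqrt n)$ for the smallest residual. It replaces the three stages of the usual argument and does not require monotone inertial parameters. We apply the result to three extragradient methods for solvable variational inequalities whose operator is Lipschitz continuous and either monotone, or pseudo-monotone and sequentially weakly continuous.

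**Keywords** Algorithmic operator · Inertial Mann iterative method · Normal S-iterative method · Lyapunov function · Extragradient method

**Mathematics Subject Classification** 47H05 · 47J26 · 47N10

## 1 Introduction

### 1.1 Inertial iterative methods for fixed point problems

Let $X$ be a real Hilbert space and $S:X\to X$ an operator. Consider the fixed point problem

$$\text{find } x\in X \text{ such that } x=Sx. \tag{1}$$

An inertial method for (1) applies its basic step at the extrapolated point $w_n=x_n+\theta_n(x_n-x_{n-1})$. Alvarez and Attouch [1] analysed this construction for the proximal point method. Maingé [10] and Boţ, Csetnek and Hendrich [5] treated the Mann iteration.

Sahu [15] studied inertial versions of the Mann iteration and of the normal S-iteration [14], driven by a strongly quasi-nonexpansive operator $T$ associated with $S$. The main results of that paper are [15, Theorems 3.2 and 3.4], which give weak convergence. The accompanying residual rates are in [15, Propositions 3.1 and 3.2].

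### 1.2 Variational inequality problems

Given a nonempty closed convex set $C\subseteq X$ and $F:X\to X$, the problem $\mathrm{VI}(C,F)$ is to

$$\text{find } v\in C \text{ such that } \langle Fv,c-v\rangle\ge0 \text{ for all } c\in C.$$

Sahu showed that the methods of Korpelevich [9], Tseng [16] and Censor, Gibali and Reich [6] are each generated by a strongly quasi-nonexpansive operator. A single fixed point theorem therefore serves all three.

### 1.3 Observations

The usual convergence proof, which goes back to [1], has three stages.

- **(O1)** An energy of the form $\|x_n-v\|^2-\theta_n\|x_{n-1}-v\|^2+c_n\|x_n-x_{n-1}\|^2$ is shown to decrease. This uses the monotonicity of $\{\theta_n\}$.
- **(O2)** Since the energy contains a negative term, a separate argument bounds it below. This gives $\sum\|x_{n+1}-x_n\|^2<\infty$.
- **(O3)** A second recursion, for the positive parts of $\|x_{n+1}-v\|^2-\|x_n-v\|^2$, shows that $\|x_n-v\|$ converges.

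This is the route of [15, Lemmas 2.4 and 2.5] and of [2]. The shortest version we know is that of Maulén, Fierro and Peypouquet [11, Lemma 2 and Theorem 4], extended in [7]. It retains all three stages and proves (O2) by contradiction.

### 1.4 Contributions

We replace (O1)–(O3) by the single inequality (8) for

$$\varphi_n=\|z_n-v\|^2+\|z_n-x_n\|^2 .$$

This energy is a sum of two squares, so no lower bound has to be proved. Its limit is the limit of $\|x_n-v\|^2$, so no second recursion is needed. The inequality is obtained by adding one identity to one convexity estimate, and the same inequality gives the rates. The resulting Theorem 3.1 contains both main theorems of [15] and both rate propositions.

Several ingredients are known.

- The sequence $z_n$ comes from the averaging form of momentum methods; see [8] and the references there.
- The series that defines $z_n$ for variable $\theta_n$ is that of Attouch and Cabot [3, 4], whose conditions also allow non-monotone parameters.
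- The closest energy we know is that of Morin, Banert and Giselsson [12, Lemma 3.1 and Corollary 4.1]. They use the squared distance from a corrected iterate to a solution, plus a weighted squared step, for forward-backward schemes with a constant inertial parameter.
- Our bound (4) on the inertia appears, for nondecreasing parameters, in [2, Theorem 2.5] and [11, (18)].

Our contribution is the argument of Lemma 2.3, which handles variable inertia and general strongly quasi-nonexpansive steps with an energy that has no weights to tune.

### 1.5 Organization of the paper

Section 2 contains the definitions and the key lemma, and Section 3 proves the main theorem. These two sections are self-contained. Section 4 gives the application to variational inequalities, with two supporting proofs in the appendices. Section 5 concludes.

## 2 Mathematical preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\mathbb N=\{1,2,\dots\}$. For $\kappa>0$, an operator $T:X\to X$ is *$\kappa$-strongly quasi-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and

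$$\|Tx-v\|^2\le\|x-v\|^2-\kappa\|x-Tx\|^2\quad\text{for all } x\in X,\ v\in \mathrm{Fix}(T).$$

The operator $I-S$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Su_n\to0$ imply $u=Su$. The smallest residual along a sequence $\{u_n\}$ is

$$R_{T,\{u_n\}}(n)=\min_{1\le i\le n}\|u_i-Tu_i\|.$$

For $p,r\in X$ we have

$$\|tp+(1-t)r\|^2=t\|p\|^2+(1-t)\|r\|^2-t(1-t)\|p-r\|^2\quad(t\in\mathbb R) \tag{2}$$

and, by convexity of the squared norm,

$$t\|p+r\|^2\le\|p\|^2+\frac{t}{1-t}\|r\|^2\quad(0<t<1). \tag{3}$$

**Lemma 2.1** (Opial [13]) *Let $\emptyset\ne\Omega\subseteq X$. If $\|x_n-v\|$ converges for every $v\in\Omega$ and every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* The sequence is bounded. If $u,u'$ are cluster points, then $\|x_n-u\|^2-\|x_n-u'\|^2$ converges, and hence so does $\langle x_n,u-u'\rangle$. Thus $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, that is, $u=u'$. ∎

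**Lemma 2.2** *If $\sum\|u_n-Tu_n\|^2<\infty$, then $R_{T,\{u_n\}}(n)=o(1/\sqrt n)$.*

*Proof* We have $\frac n2R_{T,\{u_n\}}(n)^2\le\sum_{n/2<i\le n}\|u_i-Tu_i\|^2\to0$. ∎

The next lemma carries the whole analysis of inertia.

**Lemma 2.3** *Let $\varepsilon>0$ and $\theta\in[0,1)$ satisfy*

$$\theta(1+\theta)<\varepsilon(1-\theta)^2. \tag{4}$$

*Let $\{x_n\}_{n\ge0}\subseteq X$, $\theta_n\in[0,\theta]$ and $w_n=x_n+\theta_n(x_n-x_{n-1})$. Suppose that $v\in X$ satisfies*

$$D_n:=\|w_n-v\|^2-\|x_{n+1}-v\|^2\ge\varepsilon\|x_{n+1}-w_n\|^2\quad\text{for all } n\in\mathbb N. \tag{5}$$

*Then $\sum\big(\|x_{n+1}-x_n\|^2+D_n\big)<\infty$ and $\lim\|x_n-v\|$ exists.*

*Proof* Choose $\eta\in(\theta,1)$ with $\eta(1+\eta)\le\varepsilon(1-\eta)^2$. For $n\ge0$, put

$$s_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\in\Big[1,\frac1{1-\theta}\Big],\qquad z_{n+1}=x_n+s_n(x_{n+1}-x_n).$$

Fix $n\ge1$. Since $s_{n-1}=1+\theta_ns_n$, we also have $z_n=x_n+s_n(w_n-x_n)$. Hence, with $\rho=1-1/s_n\in[0,\theta]$,

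$$w_n=\rho x_n+(1-\rho)z_n,\qquad x_{n+1}=\rho x_n+(1-\rho)z_{n+1}.$$

Expand both terms of $D_n$ by (2). The terms $\rho\|x_n-v\|^2$ cancel, and division by $1-\rho$ gives

$$\|z_{n+1}-v\|^2-\rho\|z_{n+1}-x_n\|^2+\frac{D_n}{1-\rho}=\|z_n-v\|^2-\rho\|z_n-x_n\|^2. \tag{6}$$

By (5), $\|z_{n+1}-z_n\|^2\le D_n/(\varepsilon(1-\rho)^2)$. Apply (3) with $t=\eta$, $p=z_n-x_n$ and $r=z_{n+1}-z_n$, and multiply by $1+\rho$. Since $(1+\rho)\eta\le\varepsilon(1-\eta)^2$, we obtain

$$(1+\rho)\eta\|z_{n+1}-x_n\|^2\le(1+\rho)\|z_n-x_n\|^2+\frac{1-\eta}{(1-\rho)^2}D_n. \tag{7}$$

Now add (6) and (7), noting that $(1+\rho)\eta-\rho=\rho^2+(1+\rho)(\eta-\rho)$ and $\rho(z_{n+1}-x_n)=z_{n+1}-x_{n+1}$. With $\varphi_n=\|z_n-v\|^2+\|z_n-x_n\|^2$, the sum reads

$$\varphi_{n+1}+(\eta-\rho)\Big((1+\rho)\|z_{n+1}-x_n\|^2+\frac{D_n}{(1-\rho)^2}\Big)\le\varphi_n. \tag{8}$$

As $\varphi_n\ge0$ and $\eta-\rho\ge\eta-\theta>0$, the sequence $\{\varphi_n\}$ converges and

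$$\sum_{n\ge1}\big(\|z_{n+1}-x_n\|^2+D_n\big)\le\frac{\varphi_1}{\eta-\theta}.$$

The point $x_{n+1}$ lies on the segment $[x_n,z_{n+1}]$. Therefore $\sum\|x_{n+1}-x_n\|^2<\infty$ and $z_n-x_n\to0$. It follows that $\|x_n-v\|\to(\lim\varphi_n)^{1/2}$. ∎

**Remark 2.1** The point $z_n$ is where the orbit would come to rest under inertia alone, that is, if $x_{k+1}=w_k$ for all $k\ge n$. It is used only in the proof. Inequality (8) shows that the pairs $(z_n,z_n-x_n)$ move monotonically closer to $(v,0)$ in $X\times X$.

**Remark 2.2** The bound assumed in [15] is

$$\theta<\delta(\varepsilon):=\frac{\varepsilon}{1+\varepsilon+m},\qquad m=\max\{1,\varepsilon\}.$$

It implies (4). Indeed, $t(1+t)/(1-t)^2$ is strictly increasing on $[0,1)$. Its value at $\delta(\varepsilon)$ is $\varepsilon(1+m+2\varepsilon)/(1+m)^2$, which is at most $\varepsilon$ because $2\varepsilon\le m+m^2$.

## 3 Relaxed inertial methods for problem (1) and their convergence analysis

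### 3.1 The two iteration methods

**Definition 3.1** ([15]) An operator $T:X\to X$ is an *algorithmic operator* for the *seed operator* $S$ if $\mathrm{Fix}(S)\subseteq\mathrm{Fix}(T)$ and the following property holds:

($\mathcal A$) for every bounded sequence $\{u_n\}$, if $u_n-Tu_n\to0$, then $u_n-Su_n\to0$.

**Algorithm 3.1** Choose $x_0,x_1\in X$. For $n\in\mathbb N$, compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=(1-\alpha_n)w_n+\alpha_nTw_n.$$

The *relaxed inertial Mann method* sets $x_{n+1}=y_n$. The *relaxed inertial normal S-iteration method* sets $x_{n+1}=Ty_n$.

Throughout this section, $T$ is $\kappa$-strongly quasi-nonexpansive and

$$0<a\le\alpha_n\le b<1+\kappa\quad\text{for all } n\in\mathbb N. \tag{9}$$

We consider three cases, each with its own constant $\varepsilon$.

- **(C1)** $x_{n+1}=y_n$, and $\varepsilon=\varepsilon_0:=\dfrac{1+\kappa-b}{b}$.
- **(C2)** $x_{n+1}=Ty_n$, the operator $T$ is $\beta$-Lipschitz continuous, and $\varepsilon=\dfrac{a(1+\kappa-b)}{2(1+b^2\beta^2)}$.
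- **(C3)** $x_{n+1}=Ty_n$, and $\varepsilon=\Big(\dfrac1{\varepsilon_0}+\dfrac1\kappa\Big)^{-1}$.

The constants in (C1) and (C2) are those of [15]. Case (C3) is an addition that needs no continuity of $T$.

**Proposition 3.1** *Let $v\in\mathrm{Fix}(T)$. In each of the three cases, (5) holds and*

$$D_n\ge a(1+\kappa-b)\|w_n-Tw_n\|^2+\kappa\|x_{n+1}-y_n\|^2. \tag{10}$$

*Proof* By (2) and the strong quasi-nonexpansiveness of $T$,

$$\|y_n-v\|^2\le\|w_n-v\|^2-\alpha_n(1+\kappa-\alpha_n)\|w_n-Tw_n\|^2.$$

Whether $x_{n+1}$ is $y_n$ or $Ty_n$, we have $\|x_{n+1}-v\|^2\le\|y_n-v\|^2-\kappa\|x_{n+1}-y_n\|^2$. Adding these inequalities gives (10). Since $y_n-w_n=\alpha_n(Tw_n-w_n)$, it also gives

$$D_n\ge\varepsilon_0\|y_n-w_n\|^2+\kappa\|x_{n+1}-y_n\|^2.$$

In case (C1) this is (5), and in case (C3) it implies (5) by the Cauchy–Schwarz inequality. In case (C2),

$$\|x_{n+1}-w_n\|\le\|Ty_n-Tw_n\|+\|Tw_n-w_n\|\le(1+b\beta)\|w_n-Tw_n\|,$$

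so (5) follows from (10) and $(1+b\beta)^2\le2(1+b^2\beta^2)$. ∎

### 3.2 Weak convergence and rates

**Theorem 3.1** *Let $S:X\to X$ have a fixed point, and let $T$ be a $\kappa$-strongly quasi-nonexpansive algorithmic operator for $S$. Let $\{x_n\}$ be generated by Algorithm 3.1 under (9), in one of the cases (C1)–(C3). Assume that $\theta_n\in[0,\theta]$ for all $n$, where $\theta\in[0,1)$ satisfies (4); it suffices that $\theta<\delta(\varepsilon)$. Then:*

(a) *$\sum\|x_{n+1}-x_n\|^2<\infty$ and $x_n-w_n\to0$. For each $v\in\mathrm{Fix}(S)$, the limits of $\|x_n-v\|$ and $\|w_n-v\|$ exist.*

(b) *$\sum\|w_n-Tw_n\|^2<\infty$ and $R_{T,\{w_n\}}(n)=o(1/\sqrt n)$.*

(c) *In case (C2), also $\sum\|x_n-Tx_n\|^2<\infty$ and $R_{T,\{x_n\}}(n)=o(1/\sqrt n)$.*

(d) *If $I-S$ is demiclosed at zero, then $\{x_n\}$ converges weakly to a point of $\mathrm{Fix}(S)$.*

*Proof* By Proposition 3.1, Lemma 2.3 applies to every $v\in\mathrm{Fix}(S)$. This gives (a) and $\sum D_n<\infty$. Part (b) follows from (10) and Lemma 2.2. So does (c), because in case (C2)

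$$\|x_{n+1}-Tx_{n+1}\|=\|Ty_n-Tx_{n+1}\|\le\beta\|y_n-x_{n+1}\|.$$

For (d), the sequence $\{w_n\}$ is bounded by (a), so (b) and property ($\mathcal A$) give $w_n-Sw_n\to0$. Every weak sequential cluster point of $\{x_n\}$ is also one of $\{w_n\}$, and hence lies in $\mathrm{Fix}(S)$. Lemma 2.1 completes the proof. ∎

**Remark 3.1** Case (C1) contains [15, Proposition 3.1 and Theorem 3.2], and case (C2) contains [15, Proposition 3.2 and Theorem 3.4]. The following assumptions made there are not needed:

- $\{\theta_n\}$ is nondecreasing;
- $x_0=x_1$;
- $S$ maps into a given weakly closed set;
- $T$ is uniformly continuous, in the Mann case.

## 4 Applications to pseudo-monotone variational inequality problems

Let $C\subseteq X$ be nonempty, closed and convex, with metric projection $P_C$. Let $F:X\to X$ be $L$-Lipschitz continuous and *pseudo-monotone*, meaning that $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in X$. Assume that the solution set $\Omega$ of $\mathrm{VI}(C,F)$ is nonempty. Fix $\lambda\in(0,1/L)$ and write $q=\lambda L$.

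The seed operator is $S_\lambda=P_C(I-\lambda F)$, and $\mathrm{Fix}(S_\lambda)=\Omega$ by the characterization of the projection. With $y=S_\lambda x$, the Korpelevich, Tseng and subgradient extragradient operators are

$$E_\lambda x=P_C(x-\lambda Fy),\qquad T_\lambda x=y+\lambda(Fx-Fy),\qquad U_\lambda x=P_{H_x}(x-\lambda Fy),$$

where $H_x=\{w\in X:\langle x-\lambda Fx-y,w-y\rangle\le0\}\supseteq C$.

The next two propositions are essentially known; see [6, 9, 16] for the first and [17] for the second. Their proofs are included in the appendices.

**Proposition 4.1** *Each of $E_\lambda$, $T_\lambda$ and $U_\lambda$ is an algorithmic operator for $S_\lambda$, and is $\kappa$-strongly quasi-nonexpansive whenever $0<\kappa\le(1-q)/(1+q)$.*

**Proposition 4.2** *If $F$ is monotone or sequentially weak-to-weak continuous, then $I-S_\lambda$ is demiclosed at zero.*

**Theorem 4.1** *In the above setting, suppose that $F$ is monotone or sequentially weak-to-weak continuous. Let $T\in\{E_\lambda,T_\lambda,U_\lambda\}$ and $0<\kappa\le(1-q)/(1+q)$. Let $\{x_n\}$ be generated by Algorithm 3.1 under (9), in one of the cases (C1)–(C3), with $\theta_n\in[0,\theta]$ and $\theta\in[0,1)$ satisfying (4). Then $\{x_n\}$ converges weakly to a point of $\Omega$, and Theorem 3.1(a)–(c) hold.*

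*Proof* Combine Propositions 4.1 and 4.2 with Theorem 3.1. ∎

Cases (C1) and (C3) apply to all three operators. Since $S_\lambda$ is $(1+q)$-Lipschitz continuous, case (C2) applies to $E_\lambda$ with $\beta=1+q+q^2$ and to $T_\lambda$ with $\beta=1+3q+q^2$. The value $\kappa=(1-q)/2$, used in [15] for $E_\lambda$ and $U_\lambda$, is admissible.

**Remark 4.1** Theorem 4.1 corresponds to the applications [15, Theorems 4.1, 4.3, 4.4 and 4.6]. It differs from the statements of [15, Section 4] in three respects.

(i) Those statements do not list weak-to-weak continuity of $F$. Their proofs use it through [15, Proposition 4.2], so we state it explicitly.

(ii) Contrary to [15, Proposition 4.5(a)], $U_\lambda$ can be discontinuous. For $X=\mathbb R$, $C=[-1,1]$, $F=I$ and $\lambda=1/2$, we have $U_\lambda(2)=3/2$, whereas $U_\lambda x=1$ for $x>2$. This does not affect our Mann case. For the normal S-iteration with $U_\lambda$, we obtain the range given by (C3), and the range given by (C2) only when $U_\lambda$ is Lipschitz continuous.

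(iii) The bound $\theta<1/3$ in [15, Theorems 4.2 and 4.5] does not follow from the main theorems, since $\delta(\kappa)<1/3$ for $\kappa<1$. We do not claim those two statements.

## 5 Concluding remarks

Both main theorems of [15], with their rates, follow from the elementary one-step estimate of Proposition 3.1 and the inequality (8). Lemma 2.3 mentions no operator. It therefore applies to any inertial method whose step satisfies (5) and whose inertial parameters are bounded by a number satisfying (4).

## Appendix-I: Proof of Proposition 4.1

Let $G$ be one of the three operators, $x\in X$ and $v\in\Omega$. Put

$$y=S_\lambda x,\qquad u=Gx,\qquad t=T_\lambda x,\qquad \nu=x-\lambda Fx-y.$$

Then $x-\lambda Fy=t+\nu$ and $\|t-y\|\le q\|x-y\|$. Either $u=t$, or $u=P_K(t+\nu)$ with $K\in\{C,H_x\}$. In the latter case $y=P_K(x-\lambda Fx)$, and $P_K$ is nonexpansive. Thus $\|u-y\|\le q\|x-y\|$ in both cases, and

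$$(1-q)\|x-y\|\le\|x-u\|\le(1+q)\|x-y\|. \tag{11}$$

This proves $\mathrm{Fix}(G)=\mathrm{Fix}(S_\lambda)$ and property ($\mathcal A$).

Pseudo-monotonicity gives $\langle Fy,v-y\rangle\le0$. Hence

$$\langle x-u,v-y\rangle\le\langle t+\nu-u,v-y\rangle\le\langle t-u,u-y\rangle.$$

If $u=t$, the second inequality holds because $v\in H_x$. If $u=P_K(t+\nu)$, it is the sum of $\langle t+\nu-u,v-u\rangle\le0$ and $\langle\nu,u-y\rangle\le0$, which hold because $v\in K$ and $u\in H_x$. Consequently,

$$\begin{aligned}\|u-v\|^2-\|x-v\|^2+\|x-y\|^2&=\|u-y\|^2+2\langle x-u,v-y\rangle\\&\le\|u-y\|^2+2\langle t-u,u-y\rangle\\&=\|t-y\|^2-\|t-u\|^2\le q^2\|x-y\|^2.\end{aligned}$$

By (11), $\|u-v\|^2\le\|x-v\|^2-\frac{1-q}{1+q}\|x-u\|^2$. ∎

## Appendix-II: Proof of Proposition 4.2

Let $x_n\rightharpoonup z$, $y_n=S_\lambda x_n$ and $x_n-y_n\to0$. Then $y_n\rightharpoonup z$, so $z\in C$. If $Fz=0$, then $z\in\Omega$, so assume that $Fz\ne0$. For $c\in C$, the projection inequality gives

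$$\lambda\langle Fy_n,c-y_n\rangle\ge\langle x_n-y_n+\lambda(Fy_n-Fx_n),c-y_n\rangle\to0. \tag{12}$$

We claim that $\langle Fc,c-z\rangle\ge0$. If $F$ is monotone, this follows from (12) and $\langle Fc,c-y_n\rangle\ge\langle Fy_n,c-y_n\rangle$.

If $F$ is sequentially weak-to-weak continuous, put $c_\tau=c+\tau Fz$ for $\tau>0$. By (12),

$$\liminf_{n\to\infty}\langle Fy_n,c_\tau-y_n\rangle\ge\tau\|Fz\|^2>0.$$

Pseudo-monotonicity gives $\langle Fc_\tau,c_\tau-y_n\rangle\ge0$ for large $n$. Letting $n\to\infty$ and then $\tau\to0$ proves the claim.

Finally, apply the claim to $z+\tau(c-z)\in C$ with $0<\tau<1$, divide by $\tau$, and let $\tau\to0$. We obtain $\langle Fz,c-z\rangle\ge0$ for all $c\in C$. Hence $z\in\Omega=\mathrm{Fix}(S_\lambda)$. ∎
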